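# When the result of graph clustering does not depend on the construction of the graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maier, von Luxburg and Hein showed that the normalized cut and the Cheeger cut have different limits on the $k$-nearest neighbor graph and on the $r$-graph. We determine how far this dependence on the graph extends to constructions without a built-in unit of length. Consider a rule that reweights or thins the $k$-nearest neighbor graph in a non-degenerate way, is invariant under similarities, and inspects the $K$ nearest neighbors of the end points of an edge. The rule only has to be measurable, and it may change with the sample size $n$. In dimension $d\ge2$ we prove that for $K=o(n^{2/(d+2)})$ all such rules have the limit of the $k$-nearest neighbor graph, both for fixed hyperplanes and for optimal partitions. The bound is sharp: with any constant multiple of $n^{2/(d+2)}$ neighbors, two weight values suffice to move almost half of the points to the other cluster. However, no such rule with $K=o(n)$ reproduces the clustering of the $r$-graph.

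## 1 Introduction

To cluster a sample with a graph cut, one has to decide which points are joined and how strongly. Maier, von Luxburg and Hein (2011) proved that this decision is still visible with infinitely many data. For a density $p$ on $\mathbb R^d$, the cut along a hyperplane converges to an integral of $p^{1-1/d}$ on the $k$-nearest neighbor (kNN) graph, and to an integral of $p^2$ on the $r$-graph. They concluded that a criterion such as the normalized cut stands for a whole family of criteria, indexed by the graph. In practice the kNN graph is often modified further, by self-tuning bandwidths, counts of shared neighbors or learned weights. One would therefore like to know which modifications can lead to a new criterion.

Several papers treat particular constructions. García Trillos et al. (2016) and Müller and Penrose (2020) prove that optimal cuts converge for kernels with a fixed bandwidth. García Trillos (2019) does so for the unweighted symmetric kNN graph. Limits of graph Laplacians are computed by Ting, Huang and Jordan (2010), by Cheng, Tan and Wu (2024) for kernels rescaled by kNN radii, and by Neuman (2023) for shared neighbors. The kNN limit appears repeatedly in this work, each time through a calculation with an explicit kernel.

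Scaling arguments that avoid such a calculation are known for a single fixed rule. Yukich (2015) uses them for stabilizing functionals along a fixed surface. Braides and Piatnitski (2022) use them for optimal cuts in the Delaunay graph of a homogeneous planar Poisson process. For stationary random lattices see also Alicandro, Cicalese and Ruf (2015). Finally, von Luxburg and Alamgir (2013) observed that a neighborhood in an unweighted kNN graph carries information on the gradient of $\log p$ and not on the value of $p$. Degrees of order $n^{2/(d+2)}$, up to logarithms, appear as a sufficient condition for recovering the density in this way (see also Hashimoto, Sun and Jaakkola, 2015).

In this paper we prove a lower bound that holds for a whole class of constructions. A construction without a unit of length has to inspect order $n^{2/(d+2)}$ neighbors per point before it can change the limit clustering. We do not assume that the weights have a formula, that they are continuous in the data, or that they concentrate. We then give two examples. The first shows that the bound is attained, without a logarithmic gap. The second shows that the clustering of the $r$-graph stays out of reach as long as a vanishing fraction of the sample is inspected.

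Section 2 defines the class of constructions and Section 3 states the results. The examples are described in Section 4, and open questions in Section 5. All proofs are in Section 6.

## 2 Definitions and assumptions

For a directed graph with vertex set $X$ and weights $w\ge0$, and for $U\subset X$, let
$$
\operatorname{cut}(U)=\sum_{x\in U,\,y\notin U}\big(w(x,y)+w(y,x)\big),\qquad
\operatorname{vol}(U)=\sum_{x\in U,\,y\in X}w(x,y),
$$
$$
\operatorname{XCut}(U)=\frac{\operatorname{cut}(U)}{\beta\big(\operatorname{vol}(U),\operatorname{vol}(X\setminus U)\big)} .
$$
The choice $\beta(s,t)=st/(s+t)$ gives the normalized cut, and $\beta(s,t)=\min\{s,t\}$ gives the Cheeger cut. All results hold for both. An *optimal partition* minimizes XCut over all nonempty proper subsets. Two partitions of $n$ points are compared by the minimal matching distance
$$
d_{MM}(U,U')=\tfrac1n\min\{\#(U\triangle U'),\ n-\#(U\triangle U')\}\le\tfrac12 .
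$$

We make the following **general assumptions**.

- *The dimension is $d\ge2$. The set $C\subset\mathbb R^d$ is open, bounded and connected, with Lipschitz boundary.*
- *The sample $X_n$ consists of $n$ independent points from a measure $\mu$ on $C$. Its density $p$ is Lipschitz and satisfies $0<p_{\min}\le p\le p_{\max}$.*
- *The integers $k_n\le K_n$ satisfy $k_n/\log n\to\infty$ and $K_n/n\to0$.*

We put $r_n=(k_n/n)^{1/d}$ and $R_n=(K_n/n)^{1/d}$, and usually omit the index $n$. The set $N_j(x)$ consists of $x$ and its $j$ nearest neighbors, and $\rho_j(x)$ is the distance to the $j$-th of them.

A **scale-free construction with horizon $K_n$** is a sequence of measurable rules $W_n\geq0$ with three properties.

- *Locality.* The weights are $w(x,y)=W_n\big(x,y,N_K(x)\cup N_K(y)\big)$.
- *Invariance.* $W_n$ does not change if its arguments are jointly translated, rotated or dilated.
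- *Non-degeneracy.* There is a constant $A\ge1$, independent of $n$, such that $w\le A$ and
$$
\begin{aligned}
w(x,y)&=0 &&\text{if } \|x-y\|>\max\{\rho_k(x),\rho_k(y)\},\\
w(x,y)&\ge 1/A &&\text{if } 0<\|x-y\|\le\min\{\rho_k(x),\rho_k(y)\}/A .
\end{aligned}
$$

Thus $k$ governs the length of the edges, and $K$ the amount of data used to weight them. The directed, symmetric and mutual kNN graphs are examples with $K=k$. So are the self-tuning weights $\exp(-\|x-y\|^2/(\rho_k(x)\rho_k(y)))$ of Zelnik-Manor and Perona (2004) on any of these graphs.

We write $|D|$ for Lebesgue measure, $D^\rho$ for the open $\rho$-neighborhood of $D$, $B(x,\rho)$ for the open ball, and $\eta_d=|B(0,1)|$. "With high probability" (w.h.p.) means with probability tending to one. If $E$ has finite perimeter and reduced boundary $\partial^*E$, we set
$$
\operatorname{Per}(E;D)=\mathcal H^{d-1}(\partial^*E\cap D),\qquad
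\operatorname{Per}_p(E;D)=\int_{\partial^*E\cap D}p^{1-1/d}\,d\mathcal H^{d-1}.
$$
For a measure $\omega$ on $C$ let $\beta_\omega(E)=\beta(\omega(E),\omega(C\setminus E))$. Up to a constant factor, the limit of the kNN graph is
$$
\operatorname{XCutLim}(E)=\operatorname{Per}_p(E;C)/\beta_\mu(E),\qquad 0<\mu(E)<1 .
$$

## 3 Main results: How many neighbors are needed to change the limit

**Theorem 1 (All constructions with a small horizon agree).** *Consider a scale-free construction with horizon $K_n=o(n^{2/(d+2)})$. There are deterministic sequences $\kappa_n,\kappa_n'$, bounded away from $0$ and $\infty$ and independent of $p$ and $C$, with the following properties.*

*(a) For every halfspace $H$ with $0<\mu(H)<1$ and $\mathcal H^{d-1}(\partial H\cap\partial C)=0$,*
$$
\frac{\operatorname{XCut}(X_n\cap H)}{\kappa_n' r_n}\to\operatorname{XCutLim}(H)\quad\text{in probability.}
$$

*(b) The optimal values satisfy*
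$$
\min_U\frac{\operatorname{XCut}(U)}{\kappa_n r_n}\to\min_E\operatorname{XCutLim}(E)\quad\text{in probability.}
$$

*(c) For every $\varepsilon>0$ there are finitely many minimizers $E_1,\dots,E_N$ of $\operatorname{XCutLim}$ such that w.h.p. every optimal partition $U$ satisfies $\min_i d_{MM}(U,X_n\cap E_i)\le\varepsilon$.*

In particular, if the limit partition is unique, then the optimal partitions of any two such constructions differ on $o(n)$ points.

**Theorem 2 (The bound on the horizon is sharp).** *Let $c_0>0$, $\varepsilon\in(0,1/2)$, $K_n=\lfloor c_0n^{2/(d+2)}\rfloor$ and $k_n=o(K_n)$. There exist*

- *a scale-free construction with horizon $K_n$ that only assigns one of two weights to each edge of the directed kNN graph, and*
- *a smooth density on a box with $p_{\max}/p_{\min}\le1+\varepsilon$,*

*such that w.h.p. every optimal partition of the weighted graph has distance at least $1/2-\varepsilon$ from every optimal partition of the unweighted graph.*

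**Theorem 3 (The $r$-graph cannot be imitated).** *Consider any scale-free construction with horizon $K_n=o(n)$, and let $\varepsilon>0$. Compare it with the $r$-graph or the complete Gaussian graph, with radius or bandwidth $\sigma_n\to0$ and $n\sigma_n^d/\log n\to\infty$. There is a smooth density on a box for which w.h.p. every optimal partition of the construction has distance at least $1/2-\varepsilon$ from every optimal partition of the other graph.*

The threshold has a statistical meaning. A rule without a unit of length cannot read off the value of $p$. It can only notice that $p$ varies. Across its field of view the relative variation is of order $R$, while the sampling noise is of order $K^{-1/2}$. The two are equal at $K=n^{2/(d+2)}$. Maier, von Luxburg and Hein arrive at the same order for $k$, up to a logarithm, when they balance their error bounds. Theorems 1 and 2 show that at this order the kNN limit ceases to be the only possible one.

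Theorem 1 also limits the post-processing of a kNN graph. Suppose that a deterministic algorithm exchanges messages along the edges of the unweighted graph for $t\ge 1$ rounds, without coordinates or vertex names, and then outputs edge weights in $[1/A,A]$. With high probability all edges have length $O(r)$, so the algorithm agrees with a construction of horizon $O(t^dk)$. Hence it cannot change the limit clustering if $t=o\big((n^{2/(d+2)}/k)^{1/d}\big)$, whatever it computes.

Parts (b) and (c) do not follow from part (a). A rule may create cheap random channels, which an optimal cut can follow and a hyperplane cannot. This is why we allow two different sequences $\kappa_n$ and $\kappa_n'$.

## 4 Examples where the optimal cuts differ

Both examples live on the long box $C_L=(0,L)\times(0,1)^{d-1}$. The densities depend only on the first coordinate $x_1$, and $p_0$ is the normalizing constant.

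**Example 1 (for Theorem 2).** Put $\alpha=\varepsilon/2$ and $A=(1-\alpha)/\alpha$. Each point tests whether its neighbors lie evenly around it, using a variant of the mean shift of Fukunaga and Hostetler (1975):
$$
T(x)=\frac1{\sqrt K}\Big\|\sum_{y\in N_K(x)\setminus\{x\}}\frac{y-x}{\|y-x\|}\Big\| .
$$
The $k$ edges leaving $x$ get the weight $a(x)=A$ if $T(x)>L$, and $a(x)=1$ otherwise. This is a scale-free construction.

The density is $p(x)=p_0(1+\psi(x_1))$, where $\psi$ is a smooth ripple. We require that $0\le\psi\le1/L$, that $\psi=0$ on $[\alpha L,L]$, and that $|\psi'|\ge\Gamma$ on $(0,\alpha L)$ outside a set of length $1/L$. First $L$ and then $\Gamma$ are chosen large.

The unweighted graph is cut in the middle of the box. The weighted graph detects the ripple and gives it half of the total volume, so its optimal cut separates a fraction of only about $\alpha$ of the points.

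**Example 2 (for Theorem 3).** Let $\lambda=L^{-3/4}$ and $p(x)=p_0\psi(x_1)$. Here $\psi$ is smooth, $\lambda\le\psi\le1$, $\psi(2)=\lambda$, and $\psi=1$ outside $(1,3)$. The density thus has a valley near one end. Cutting there loses a factor of order $L$ in balance. The $r$-graph gains a factor $\lambda^{-2}\gg L$ in the cut, and prefers an unbalanced partition. A scale-free construction gains at most a multiple of $\lambda^{-1}\ll L$, and prefers a balanced one.

## 5 Outlook

Among non-degenerate constructions that are invariant under rigid motions, a new limit requires either a unit of length or a horizon of order at least $n^{2/(d+2)}$. The $r$-graph uses a unit of length. If its radius is set to the mean kNN radius, as in the experiments of Maier, von Luxburg and Hein, it becomes invariant under dilations but uses the whole sample. By Theorem 3, such a non-local step cannot be avoided.

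Our results hold in probability and come without rates. They concern exact minimizers of the cut criteria, and we do not prove the analogue for the spectral relaxation. We also do not treat weights with an unbounded ratio, or $d=1$. It would be interesting to describe all limits that occur for horizons between $n^{2/(d+2)}$ and $n$.

## 6 Proofs

We use the following facts on sets of finite perimeter from Ambrosio, Fusco and Pallara (2000).

- In a bounded connected Lipschitz domain, sets of bounded perimeter are relatively compact in $L^1$, and the relative isoperimetric inequality holds.
- At every point of $\partial^*E$, the blow-ups of $E$ converge locally in $L^1$ to a halfspace (Theorem 3.59).
- If a Radon measure $\nu$ satisfies $\limsup_{\rho\to0}\nu(B(x,\rho))/(\eta_{d-1}\rho^{d-1})\ge t$ on a Borel set, then $\nu\ge t\mathcal H^{d-1}$ on this set (Theorem 2.56).

Further, every set of finite perimeter in $C$ is the $L^1(C)$-limit of polyhedra $G_j$ with $\mathcal H^{d-1}(\partial G_j\cap\partial C)=0$ whose perimeters in $C$ converge to its perimeter (Baldo, 1990, Lemma 3.1). The weighted perimeters $\operatorname{Per}_p$ then converge as well.

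### 6.1 Basic ideas

*First step: Find a scale at which the rule averages out.* On a homogeneous Poisson process, the cheapest cut across a cube is subadditive. The rule changes with $n$, so we cannot appeal to an ergodic theorem. A pigeonhole argument instead gives a scale $\ell$, only slightly larger than $R$, at which the cost per unit area is nearly deterministic.

*Second step: Insert the density.* In a cube of side $\ell$, the sample cannot be told from a homogeneous one if $n\ell^{d+2}\to0$. Invariance under dilations then forces the factor $p^{1-1/d}$. This is the only use of the bound on $K$.

*Third step: Construct good cuts.* We cover a polyhedral surface by such cubes and use the cheapest cut in each.

*Fourth step: Exclude better cuts.* The blow-up method of Fonseca and Müller (1992) gives a lower bound for all cuts in most blocks of side $\ell$. A surface could still try to run through the exceptional blocks. A counting argument excludes this for its large components, and its small components turn out not to matter. A similar distinction between large and small contours is made by Braides and Piatnitski (2022).

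### 6.2 Proofs for general constructions

Constants $c$ may change from line to line and may depend on $d,A,C,p$. The constant $c_*$ depends only on $d$ and $A$. The sample size is always sufficiently large.

We put $\Omega=C$ if $K=o(n^{2/(d+2)})$. Otherwise $\Omega$ is the open set of points of $C$ near which $p$ is constant.

#### 6.2.1 Neighbor radii and cells

Besides the sample we use Poisson processes, in particular the process $\Pi_n$ on $C$ with intensity $np$. We write $X$ for any of these point sets, and call the region on which it is defined its *domain*. An *edge* is an ordered pair of positive weight. For a *labeling* $u:X\to\{0,1\}$ define the measures
$$
\nu_u(D)=\frac1{nkr}\sum_{x\in X\cap D}\ \sum_{y\in X}w(x,y)|u(x)-u(y)|,\qquad V(D)=\frac{\operatorname{vol}(X\cap D)}{nk}.
$$
For the sample put $F(u)=\nu_u(C)$. Then $\operatorname{XCut}(U)/r=F(1_U)/\beta(V(U),V(X_n\setminus U))$.

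Given $b\ge1$, let $\Lambda=8A(2b)^{1/d}$ and $h=r/\Lambda$. We call $X$ *regular near $D$* if
$$
ns^d/b\le\#(X\cap B(z,s))\le b\,ns^d
$$
for all $s\in[h,4\Lambda R]$ and all points $z\in D^{4\Lambda R}$ of the domain. We use this notion only for $D=C$ and for *interior* sets $D$, meaning that $D^{8\Lambda R}$ lies in the domain.

For a suitable $b=b(C,p)$, both $X_n$ and $\Pi_n$ are w.h.p. regular near $C$. To see this, take centers in an $h/2$-net and dyadic radii. This gives polynomially many balls, each with expected count at least $k/c$, since $C$ is a Lipschitz domain. By Chernoff's bound, w.h.p. all counts are within a factor two of their means. Every other ball lies between two of these with comparable radii. In the same way, a Poisson process with intensity between $n/2$ and $2n$ around an interior set of bounded diameter is w.h.p. regular near it, with $b=b(d)$.

Following Müller and Penrose (2020), we pass from labelings to sets by local majorities. Divide the domain into the Voronoi *cells* of a maximal $2h$-separated subset. On each cell let $\bar u$ be the majority value of $u$, with ties set to $0$. We identify $\bar u$ with the set $\{\bar u=1\}$.

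**Lemma 1 (Regular point sets).** *Let $X$ be regular near $D$. The following statements hold inside $D^{2\Lambda R}$. For interior $D$ their constants depend only on $d,A,b$.*

*(i) Edges have length at most $\Lambda r$. Points at distance at most $8h$ are joined with weight at least $1/A$. Each point lies on at most $ck$ edges and has weighted out-degree at least $k/c$. The weights of the edges at $x$ are determined by $X\cap B(x,2\Lambda R)$.*

*(ii) Let $Z$ be a subset of a hyperplane $S$. The edges whose segments meet $Z$ have total weight at most $c\,nkr\,\mathcal H^{d-1}(Z^r\cap S)$.*

*(iii) Each cell has volume of order $r^d$ and contains order $k$ points. For open subsets $D_1$ of the domain and all labelings,*
$$
\operatorname{Per}(\bar u;D_1)\le c\,\nu_u(D_1^r),\qquad \tfrac1n\#\{x\in X\cap D_1:u(x)\ne\bar u(x)\}\le cr\,\nu_u(D_1^r).
$$

*Proof.* (i) Regularity gives $(2b)^{-1/d}r\le\rho_k\le(2b)^{1/d}r$ and $\rho_K\le\Lambda R$ at all points of $X\cap D^{4\Lambda R}$. For $D=C$ this bounds the length of all edges. For interior $D$, let $x\in D^{2\Lambda R}$ and $\|x-y\|>\Lambda r$. Then $B(y,\|x-y\|)$ contains a ball of radius $\Lambda r/2$ whose center is at distance $\Lambda r$ from $x$. This ball holds more than $k+1$ points, so $\|x-y\|>\rho_k(y)$ and there is no edge in either direction. The other claims follow from the bounds on the radii and the counts.

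(ii) A maximal $r$-separated subset of $Z$ has at most $cr^{1-d}\mathcal H^{d-1}(Z^r\cap S)$ elements. Every edge in question starts within $(\Lambda+1)r$ of one of them. Each element therefore accounts for weight at most $ck^2=c\,nkr\cdot r^{d-1}$.

(iii) A cell contains the part of the domain within distance less than $h$ of its center, and lies within distance $2h$ of it. This gives the first claim. By convexity of Voronoi regions, the boundary of a cell inside the domain has area at most $cr^{d-1}$.

Points in equal or touching cells are joined with weight at least $1/A$. If a cell $q$ touches a cell with the other majority, at least $k^2/c$ such edges from $q$ are cut, so $\nu_u(q)\ge r^{d-1}/c$. If $q$ has $j$ minority points, then $\nu_u(q)\ge j/(cnr)$. Now sum over the cells that meet $D_1$. $\square$

For interior $D$, regularity near $D$ depends only on $X\cap D^{8\Lambda R}$. On this event, so do the weights of all edges that meet $D$. Such local statements pass from $\Pi_n$ to the sample by the next lemma.

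**Lemma 2 (From the Poisson process to the sample).** *Let $D\subset C$ be compact. If a property of $\Pi_n\cap D$ holds w.h.p., then it holds w.h.p. for $X_n\cap D$.*

*Proof.* The sample has the law of $\Pi_n$ given $\#\Pi_n=n$. The process outside $D$ is independent of $\Pi_n\cap D$. Hence conditioning increases the probability of any event about $\Pi_n\cap D$ by at most the factor
$$
\max_j\Pr(\#(\Pi_n\setminus D)=j)\big/\Pr(\#\Pi_n=n)\le c\,(1-\mu(D))^{-1/2}.\qquad\square
$$

#### 6.2.2 The cut and the volume in a small cube

An *oriented cube* is a closed cube $Q$ in any position, together with a unit normal $e$ of one of its faces. Let $z$ be its center and $s$ its side length, and put $u_Q(x)=1\{\langle x-z,e\rangle>0\}$. The part of $Q$ where $\langle x-z,e\rangle=0$ is its *middle section*. Define
$$
\operatorname{cost}_Q(u)=\frac1{nkr}\sum_{x\in Q\text{ or }y\in Q}w(x,y)|u(x)-u(y)| ,
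$$
and let $m(Q)$ be the least cost of a labeling that equals $u_Q$ outside $Q$. We study the three quantities
$$
Y_1(Q)=\frac{m(Q)}{s^{d-1}},\qquad Y_2(Q)=\frac{\operatorname{cost}_Q(u_Q)}{s^{d-1}},\qquad Y_3(Q)=\frac{V(Q)}{s^d},
$$
with the exponents $\gamma_1=\gamma_2=1-1/d$ and $\gamma_3=1$.

**Proposition 3.** *There are lengths $\ell_n\to0$ with $\ell_n/R_n\to\infty$ and numbers $\tau_{n,i}\in[1/c_*,c_*]$, depending only on the construction, with the following property. Let $Q_n$ be oriented cubes whose side lengths are of order $\ell_n$ and whose centers converge to $z\in C$. Then, for $\Pi_n$ and for $X_n$, w.h.p.*
$$
1/c_*\le Y_i(Q_n)/p(z)^{\gamma_i}\le c_* .
$$
*If $z\in\Omega$, then $Y_i(Q_n)/p(z)^{\gamma_i}-\tau_{n,i}\to0$ in probability.*

*Proof.* In this proof regularity refers to $b=b(d)$, and the constants $c$ depend only on $d$ and $A$.

*Bounds on regular sets.* Let $X$ be regular near $Q$, with $s/R\to\infty$. Lemma 1 gives $Y_1\le Y_2\le c$ and $1/c\le Y_3\le c$. Let $u$ attain $m(Q)$. At points farther than $r$ from both $Q$ and the middle hyperplane we have $\bar u=u_Q$. So $\bar u$ takes both values inside $Q^{2r}$ on every line through the middle section in direction $e$, and $\operatorname{Per}(\bar u;Q^{2r})\ge s^{d-1}$. By Lemma 1(iii) and (ii),
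$$
s^{d-1}/c\le\nu_u(Q^{3r})\le m(Q)+crs^{d-2}.
$$
Thus all three quantities lie in $[1/c,c]$.

*Subadditivity.* Now let $X$ be the Poisson process of intensity $n$ on $\mathbb R^d$. Put $\hat Y_i(Q)=Y_i(Q)$ if $X$ is regular near $Q$, and $\hat Y_i(Q)=0$ otherwise. By invariance under rigid motions, $t_i(s)=\mathbb E\hat Y_i(Q)$ depends on $Q$ only through $s$.

Let $g=17\Lambda R\le s\le s'/2$, and let $Q$ have side $s'$. Place $N=\lfloor s'/(s+g)\rfloor^{d-1}$ cubes $Q_j$ of side $s$ along its middle section, with $u_{Q_j}=u_Q$. Leave gaps $g$ between these *tiles* and at least $g/2$ to $\partial Q$. On a regular set no edge joins two tiles.

Label each tile optimally and use $u_Q$ elsewhere. The edges with an end point in $Q_j$ cost $m(Q_j)$. Every other cut edge that meets $Q$ crosses the hyperplane within $\Lambda r$ of the uncovered part of the middle section. Lemma 1(ii) gives, for $i=1$,
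$$
\hat Y_i(Q)\le\frac1N\sum_{j=1}^N\hat Y_i(Q_j)+c\Big(\frac Rs+\frac s{s'}\Big).\tag{1}
$$
For $i=2$ the same argument applies with the labeling $u_Q$. For $i=3$ we obtain (1) by filling $Q$ with $N=\lfloor s'/(s+g)\rfloor^d$ tiles and bounding the volume of the gaps by Lemma 1. In each case the summands are bounded, and they are independent because of the gaps. In particular,
$$
t_i(s')\le t_i(s)+c\,(R/s+s/s').\tag{2}
$$

*Choice of the scale.* Choose integers $M=M_n\to\infty$ so slowly that $M^{2M+1}R\to0$. The condition $K=o(n^{2/(d+2)})$ is equivalent to $nR^{d+2}\to0$. If it holds, we also require $n(M^{2M+1}R)^{d+2}\to0$.

Let $s_j=M^{2j+1}R$ for $0\le j\le M$. Since the $t_i$ are bounded, some $j<M$ satisfies
$$
\sum_{i=1}^3\big(t_i(s_j)-t_i(s_{j+1})\big)\le c/M .
$$
By (2), each of the three differences is at least $-c/M$, so each tends to zero. Put $\ell=Ms_j=s_{j+1}/M$ and $\tau_{n,i}=t_i(s_j)$.

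Let $Q$ have a side $s$ of order $\ell$. Two applications of (2) give
$$
t_i(s_{j+1})-o(1)\le t_i(s)\le t_i(s_j)+o(1),
$$
so $\mathbb E\hat Y_i(Q)=\tau_{n,i}+o(1)$. Apply (1) with tiles of side $s_j$. Their number tends to infinity, so the variance of the average tends to zero and $\mathbb E(\hat Y_i(Q)-\tau_{n,i})_+\to0$. Together these facts yield
$$
\mathbb E|\hat Y_i(Q)-\tau_{n,i}|\to0 .\tag{3}
$$

*Inserting the density.* Let $z_n$ be the center of $Q_n$. Dilate $\Pi_n$ and $Q_n$ by $p(z_n)^{1/d}$, and call the new cube $Q_n'$. The weights do not change, so
$$
Y_i(Q_n)=p(z_n)^{\gamma_i}\,Y_i(Q_n'),
$$
where the right side refers to the dilated process. On the $\ell$-neighborhood of $Q_n'$ this process has intensity $n(1+\zeta)$ with $\zeta=O(\ell)$. It is therefore w.h.p. regular near $Q_n'$, which proves the first claim.

On the same neighborhood, its Kullback–Leibler divergence from the homogeneous process is
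$$
n\int\big((1+\zeta)\log(1+\zeta)-\zeta\big)\le n\int\zeta^2=O(n\ell^{d+2}).
$$
This tends to zero if $K=o(n^{2/(d+2)})$. If $p$ is constant near $z$, then $\zeta=0$. So for $z\in\Omega$ the total variation distance tends to zero by Pinsker's inequality. Since $\hat Y_i(Q_n')$ depends only on the points in this neighborhood, (3) gives the second claim. Lemma 2 transfers both claims to the sample. $\square$

#### 6.2.3 The cut and the volume of a fixed set

Call a polyhedron or halfspace $G$ *admissible* if $0<\mu(G)<1$ and $\mathcal H^{d-1}\big((\partial G\cap\overline C)\setminus\Omega\big)=0$.

**Proposition 4.** *The following statements hold for the sample.*

*(i) For each closed cube $Q\subset C$ we have $V(Q)\le c_*\mu(Q)+o_P(1)$. If $Q\subset\Omega$, then $V(Q)=\tau_{n,3}\,\mu(Q)+o_P(1)$.*

*(ii) For admissible $G$ we have $F(1_G)=\tau_{n,2}\operatorname{Per}_p(G;C)+o_P(1)$. Moreover, there are labelings $u_n$, equal to $1_G$ outside $(\partial G)^\ell$, with*
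$$
F(u_n)\le\tau_{n,1}\operatorname{Per}_p(G;C)+o_P(1).
$$

*Proof.* Proposition 3 holds for every convergent sequence of centers, hence uniformly on compact sets. On regular samples the $Y_i$ are bounded, so on this event the convergence holds in mean. By Markov's inequality it therefore holds for averages over any deterministic collection of such cubes. Subdividing $Q$ into cubes with sides of order $\ell$ gives (i).

For (ii), fix $\varepsilon>0$. Choose finitely many disjoint oriented cubes $Q\subset\Omega$, with $1_G=u_Q$ almost everywhere on $Q$, whose middle sections cover $\partial G\cap\overline C$ up to area $\varepsilon$. Tile each middle section with cubes of side $\ell$ as in (1). Use the optimal labeling in each tile and $1_G$ elsewhere.

The tiles contribute $\ell^{d-1}\sum_jY_1(Q_j)$. Up to $o_P(1)$, this is $\tau_{n,1}$ times a Riemann sum for the integral of $p^{1-1/d}$ over the middle sections. By Lemma 1(ii), the remaining cut edges contribute at most $c\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the claim holds for the labeling $u_n$ that minimizes $F$ under the stated constraint. Using $1_G$ throughout, and $Y_2$ in place of $Y_1$, gives the formula for $F(1_G)$. $\square$

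#### 6.2.4 The cut of an arbitrary partition

**Proposition 5.** *Let $\Omega'\subset C$ be open, and let $\sigma>0$ be continuous on $\Omega'$. Suppose that along a sequence of sample sizes the process $\Pi_n$ satisfies*
$$
Y_1(Q_n)\ge\sigma(z)-o_P(1)\tag{4}
$$
*for all cubes as in Proposition 3 with $z\in\Omega'$. Let $\xi\in C^1_c(\Omega';\mathbb R^d)$ satisfy $\|\xi\|\le\sigma$ pointwise, and let $\varepsilon>0$. Then along this sequence, w.h.p., every labeling $u$ of the sample satisfies*
$$
\int\bar u\,\operatorname{div}\xi\le(1+\varepsilon)F(u)+\varepsilon .
$$

*Proof.* Let $\phi$ be a smooth radial probability density that is positive exactly on $B(0,1)$, and put $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$. Fix a compact neighborhood $D\subset\Omega'$ of the support of $\xi$. The closed cubes of the grid $\ell\mathbb Z^d$ that meet $D$ are called *blocks*. Constants may now depend on $\xi$.

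Fix $\delta>0$. A block $J$ is *good* if the point set is regular near $J^{2\ell}$ and
$$
\sigma(z)\,\|\nabla(\phi_\ell*\bar u)(z)\|\le(\phi_\ell*\nu_u)(z)+\delta/\ell\qquad\text{for all } z\in J\text{ and all labelings }u.\tag{5}
$$
This depends only on the points in $J^{3\ell}$. By Lemma 6 below, under $\Pi_n$ each block is bad with probability at most some $\pi_n\to0$.

*Bad blocks are rare in every large connected set.* Call two blocks adjacent if they touch. There are at most $\ell^{-d}c^j$ connected sets of $j$ blocks. If such a set contains more than $\delta j$ bad blocks, it contains at least $\delta j/c$ bad blocks with disjoint $3\ell$-neighborhoods. This has probability at most $2^j\pi_n^{\delta j/c}$. Summing over $j\ge\ell^{-1/2}$ shows that w.h.p. every connected set of at least $\ell^{-1/2}$ blocks has a fraction at most $\delta$ of bad blocks. By Lemma 2 this also holds for the sample. We assume this event and regularity near $C$. The rest of the proof is deterministic.

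*Smoothing.* Fix $\theta\in(0,1/2)$. Put $v=\phi_\ell*\bar u$ and $\tilde v=\max\{\theta,\min\{1-\theta,v\}\}$. Uniformly in $u$,
$$
\int\bar u\operatorname{div}\xi\le\int\tilde v\operatorname{div}\xi+c\theta+o(1)=-\int\xi\cdot\nabla\tilde v+c\theta+o(1).\tag{6}
$$
Call a block *mixed* if it contains a point $z$ with $\theta\le v(z)\le1-\theta$. On all other blocks $\nabla\tilde v=0$, and on every block $\|\nabla\tilde v\|\le c/\ell$.

At such a point $z$, each value of $\bar u$ occupies a volume of at least $\theta\ell^d/c$ in $B(z,\ell)$. The relative isoperimetric inequality gives $\operatorname{Per}(\bar u;B(z,\ell))\ge\theta\ell^{d-1}/c$. With one ball for each mixed block, these balls have bounded overlap. By Lemma 1(iii),
$$
\#\{\text{mixed blocks}\}\le c\,\ell^{1-d}F(u)/\theta .\tag{7}
$$
Split the mixed blocks into connected components.

*Small components.* Let $Z$ be the union of a component that has fewer than $\ell^{-1/2}$ blocks and meets the support of $\xi$. Its diameter is at most $c\ell^{1/2}$, so all grid cubes touching it are blocks. Each point of $\partial Z$ thus lies in a block that is not mixed, and $\tilde v$ is locally constant near $\partial Z$.

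The field $\Phi=1_Z\nabla\tilde v$ therefore has compact support and satisfies $\partial_j\Phi_i=\partial_i\Phi_j$ in the sense of distributions. Given $i$, choose $j\ne i$, which is possible since $d\ge2$. Then
$$
\int\Phi_i=\int\Phi_i\,\partial_jx_j=\int\Phi_j\,\partial_ix_j=0 .
$$
Hence we may subtract a constant vector from $\xi$ on $Z$. It follows that $|\int_Z\xi\cdot\nabla\tilde v|$ is at most $c\,\ell^{1/2}\ell^{d-1}$ times the number of blocks in $Z$.

*Large components.* A bad block contributes at most $c\ell^{d-1}$ to $|\int\xi\cdot\nabla\tilde v|$, and a fraction at most $\delta$ of the blocks are bad. By (5), a good block $J$ contributes at most $\int_J\phi_\ell*\nu_u+\delta\ell^{d-1}$.

Since $\int\phi_\ell*\nu_u=F(u)$, we obtain from (7)
$$
\Big|\int\xi\cdot\nabla\tilde v\Big|\le F(u)+c\,(\delta+\ell^{1/2})F(u)/\theta .
$$
Insert this in (6), and choose first $\theta$ and then $\delta$ small. $\square$

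**Lemma 6 (Most blocks are good).** *Under assumption (4), the probability that a block is bad for $\Pi_n$ tends to zero, uniformly over the blocks.*

*Proof.* Suppose not. Then along a subsequence there are blocks $J_n$, with centers $z_n\to z\in D$, that are bad with probability bounded away from zero. Realize all $\Pi_n$ on one probability space, and fix a countable dense family of oriented cubes in $\mathbb R^d$. Along a further subsequence, almost surely, $\Pi_n$ is eventually regular near $C$ and
$$
\liminf_n Y_1(z_n+\ell Q)\ge\sigma(z)\quad\text{for every } Q\text{ in the family.}
$$
With positive probability infinitely many $J_n$ are bad. Fix an outcome with all these properties, and restrict to the bad indices.

Change coordinates by $x\mapsto(x-z_n)/\ell$, and divide the cut measures by $\ell^{d-1}$. The failure of (5) gives labelings $u_n$ with rescaled measures $\nu_n$, and bounded points $y_n$, such that
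$$
(\sigma(z)+o(1))\,\|\nabla(\phi*\bar u_n)(y_n)\|>(\phi*\nu_n)(y_n)+\delta .\tag{8}
$$
We may assume $y_n\to y$. The left side is bounded, so the measures $\nu_n$ are bounded on compact subsets of $B=B(y,1)$. By Lemma 1(iii) and compactness, we may also assume that $\nu_n\to\nu$ vaguely on $B$, and that $\bar u_n\to1_E$ in $L^1(B)$ for a set $E$ of locally finite perimeter in $B$.

Apply Lemma 7 below and use $r/\ell\to0$. For every cube $Q\subset B$ of the family, with side $s$, and every $\theta\in(0,1/4)$,
$$
\sigma(z)s^{d-1}\le\nu(Q)+c\theta s^{d-1}+\frac c{\theta s}\int_Q|1_E-u_Q| .\tag{9}
$$
Cubes are closed, so $\nu(Q)$ is upper semicontinuous in $Q$. Hence (9) holds for all oriented cubes in $B$.

Let $x\in\partial^*E\cap B$, and let $H$ be the halfspace to which the blow-ups of $E$ at $x$ converge. Choose finitely many disjoint oriented cubes $Q_j\subset B(0,1)$ with $u_{Q_j}=1_H$ whose middle sections cover nearly all of $\partial H\cap B(0,1)$. Sum (9) over the cubes $x+\rho Q_j$ and divide by $\rho^{d-1}$. The last term vanishes as $\rho\to0$. Letting $\theta\to0$ and improving the cover, we get
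$$
\liminf_{\rho\to0}\frac{\nu(B(x,\rho))}{\eta_{d-1}\rho^{d-1}}\ge\sigma(z).
$$
Thus $\nu\ge\sigma(z)\mathcal H^{d-1}$ on $\partial^*E\cap B$, and
$$
\liminf_n(\phi*\nu_n)(y_n)\ge\sigma(z)\int_{\partial^*E\cap B}\phi(y-x)\,d\mathcal H^{d-1}(x)\ge\sigma(z)\,\|\nabla(\phi*1_E)(y)\| .
$$
The last step is the Gauss–Green formula for $(\phi-t)_+$, with $t\downarrow0$. The right side is the limit of the left side of (8), which is a contradiction. $\square$

**Lemma 7 (Matching the boundary values).** *Let $X$ be regular near an interior oriented cube $Q$ of side $s$. Let $\theta\in(0,1/4)$ and $\theta s\ge4\Lambda r$. Every labeling $u$ satisfies*
$$
m(Q)\le\nu_u(Q)+c\theta s^{d-1}+\frac c{\theta s}\Big(r\,\nu_u(Q)+\int_Q|\bar u-u_Q|+rs^{d-1}\Big).
$$

*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be $2/(\theta s)$-Lipschitz, equal to $0$ within $\theta s/2$ of the complement of $Q$, and equal to $1$ at distance at least $\theta s$ from it. Put $f=\chi u+(1-\chi)u_Q$. For $0<t<1$ the labeling $1\{f>t\}$ equals $u_Q$ outside $Q$, and the costs of these labelings average to $\operatorname{cost}_Q(f)$. So $m(Q)\le\operatorname{cost}_Q(f)$. We have
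$$
\begin{aligned}
f(x)-f(y)={}&\chi(x)\big(u(x)-u(y)\big)+(1-\chi(x))\big(u_Q(x)-u_Q(y)\big)\\
&+(\chi(x)-\chi(y))\big(u(y)-u_Q(y)\big).
\end{aligned}
$$
The first term costs at most $\nu_u(Q)$. The second costs at most $c\theta s^{d-1}$ by Lemma 1(ii).

The third term vanishes unless $y$ lies in $Q$ at distance more than $r$ from $\partial Q$. By Lemma 1(i), it costs at most $c/(\theta sn)$ times the number of such $y$ with $u(y)\ne u_Q(y)$. By Lemma 1(iii), at most $cnr\,\nu_u(Q)$ of these points have $u(y)\ne\bar u(y)$. At most $cnrs^{d-1}$ lie in cells that meet the middle section. The others lie in cells inside $Q$ on which $\bar u\ne u_Q$ throughout, and there are at most $cn\int_Q|\bar u-u_Q|$ of them. $\square$

#### 6.2.5 Optimal partitions and the main theorem

**Proposition 8 (Limits of optimal partitions).** *Fix a countable family $\mathcal G$ of admissible sets. Every sequence of sample sizes has a subsequence along which $\tau_{n,i}\to\tau_i$ and, almost surely, the following holds. From any infinite sequence of optimal partitions $U_n$ one can extract a further subsequence, with a set $E$, a measure $\omega$ and a number $f$, such that $0<\mu(E)<1$ and*

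*(i) $\#U_n/n\to\mu(E)$, and for every finite union $D$ of cubes,*
$$
\limsup\tfrac1n\#\big(U_n\triangle(X_n\cap D)\big)\le c\,|(E\triangle D)\cap C| ;
$$

*(ii) $V\to\omega$ weakly, $\omega\le c_*\mu$, and $\omega=\tau_3\mu$ on $\Omega$;*

*(iii) $F(1_{U_n})\to f$, where $f\ge\tau_1\operatorname{Per}_p(E;\Omega)$ and $f\ge\operatorname{Per}_p(E;C)/c_*$;*

*(iv) $\operatorname{XCut}(U_n)/r\to f/\beta_\omega(E)$, and $f/\beta_\omega(E)\le\tau_1\operatorname{Per}_p(G;C)/\beta_\omega(G)$ for all $G\in\mathcal G$.*

*Proof.* First let the $\tau_{n,i}$ converge. By Proposition 3, assumption (4) holds for the pairs $(\Omega',\sigma)=(\Omega,\tau_1p^{1-1/d})$ and $(C,p^{1-1/d}/c_*)$. For each pair choose countably many fields $\xi$ whose divergences are dense in $L^1$ among those allowed in Proposition 5.

By a diagonal argument, pass to a subsequence along which the following statements hold almost surely:

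- the sample is eventually regular, and its empirical measure converges weakly to $\mu$;
- Proposition 4 holds for all rational cubes and all $G\in\mathcal G$;
- Proposition 5 eventually holds for each chosen field and each rational $\varepsilon$.

Fix such an outcome, and let $u_n=1_{U_n}$. By Lemma 1(i), $V$ lies between $1/c$ and $c$ times the empirical measure. So we may assume that $V\to\omega$ with $\mu/c\le\omega\le c\mu$. Proposition 4(i) gives (ii).

Next we exclude small clusters. Let $a_n$ be the fraction of points in the smaller cluster. Comparison with a fixed hyperplane through $C$, using Lemma 1(ii), gives $\operatorname{XCut}(U_n)\le cr$. Hence $F(u_n)\le ca_n$. By Lemma 1(iii), $u_n$ and $\bar u_n$ differ at no more than $cra_nn\le a_nn/2$ points. Each value of $\bar u_n$ is thus taken at $a_nn/2$ points or more, and so on a volume of at least $a_n/c$. The relative isoperimetric inequality in $C$ gives
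$$
a_n^{1-1/d}\le c\operatorname{Per}(\bar u_n;C)\le cF(u_n)\le ca_n .
$$
Therefore $a_n\ge1/c$. By compactness we may assume $F(u_n)\to f$ and $\bar u_n\to1_E$ in $L^1(C)$, where $E$ has finite perimeter and $0<\mu(E)<1$.

For a finite union $D$ of cubes, the cells that meet $\partial D$ hold $o(n)$ points. The other cells on which $\bar u_n\ne1_D$ hold at most $cn\int_C|\bar u_n-1_D|$ points. This gives the inequality in (i). Approximating $E$ by such sets $D$ yields $\#U_n/n\to\mu(E)$ and $V(U_n)\to\omega(E)$.

Proposition 5 gives $\int_E\operatorname{div}\xi\le f$ for each chosen field. The supremum over $\xi$ equals $\int_{\partial^*E\cap\Omega'}\sigma\,d\mathcal H^{d-1}$, which proves (iii).

Finally, the labelings of Proposition 4(ii) differ from $1_G$ at $o(n)$ points. The volumes of their two clusters thus converge to $\omega(G)$ and $\omega(C\setminus G)$. Optimality of $U_n$ gives (iv). $\square$

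**Proof of Theorem 1.** Put $\kappa_n=\tau_{n,1}/\tau_{n,3}$ and $\kappa_n'=\tau_{n,2}/\tau_{n,3}$. To prove convergence in probability, it suffices to argue along the subsequences of Proposition 8. Here $\Omega=C$, so $\omega=\tau_3\mu$. Part (a) follows from this and Proposition 4(ii).

By polyhedral approximation, we can choose $\mathcal G$ such that the infimum of XCutLim over $\mathcal G$ is its infimum over all sets. Then (iii) and (iv) give
$$
\frac{\tau_1}{\tau_3}\operatorname{XCutLim}(E)\le\lim\frac{\operatorname{XCut}(U_n)}r\le\frac{\tau_1}{\tau_3}\inf\operatorname{XCutLim}.
$$
So $E$ is a minimizer, and (b) holds.

The minimizers have bounded perimeter. For every $\varepsilon'>0$ they therefore contain a finite $\varepsilon'$-net $E_1,\dots,E_N$ in $L^1(C)$. Choose finite unions of cubes $D_i$ within $\varepsilon'$ of $E_i$. Apply (i) to $D_i$ and the law of large numbers to $D_i\triangle E_i$. This gives $\limsup\min_i d_{MM}(U_n,X_n\cap E_i)\le c\varepsilon'$, which proves (c). $\square$

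### 6.3 Proofs for the examples

In this section the constants $c$ depend only on $d$ and $A$. We use two results of Müller and Penrose (2020, Theorems 2.1 and 2.2). Both hold almost surely if $\sigma_n\to0$ and $n\sigma_n^d/\log n\to\infty$.

**(MP1)** For a uniform sample from the unit cube $C$ and the $r$-graph with radius $\sigma_n$,
$$
\min_U\frac{\operatorname{cut}(U)}{n\sigma_n^{d+1}\min\{\#U,n-\#U\}}\to\frac{2\eta_{d-1}}{d+1}\,\min_E\frac{\operatorname{Per}(E;C)}{\min\{|E|,1-|E|\}} .
$$

**(MP2)** Under our general assumptions, take the $r$-graph or the complete Gaussian graph with parameter $\sigma_n$. Every sequence of optimal partitions $U_n'$ has a subsequence with $\#U_n'/n\to\mu(E')$, where $E'$ minimizes
$$
\int_{\partial^*E'\cap C}p^2\,d\mathcal H^{d-1}\Big/\beta\Big(\int_{E'}p^2,\int_{C\setminus E'}p^2\Big).
$$

In both proofs we compare cluster sizes. If the smaller clusters of two partitions contain fractions $a$ and $a'$ of the points, then their distance is at least $|a-a'|$.

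#### 6.3.1 The threshold example

**Proof of Theorem 2.** We use Example 1.

*The test finds the ripple.* Let $a_0(x)=A$ for $x_1<\alpha L$, and $a_0(x)=1$ otherwise. Add a fixed point $x\in C_L$ to $\Pi_n$ and condition on $\rho=\rho_{K+1}(x)$. The $K$ nearest neighbors of $x$ are then independent, with density proportional to $p$ on $B(x,\rho)$. Let $\vartheta$ be the mean of their unit directions from $x$. Chebyshev's inequality gives
$$
\Pr\big(\,|T(x)-\sqrt K\|\vartheta\||\ge L\mid\rho\big)\le L^{-2}.\tag{10}
$$
If $p$ is constant on the ball, then $\vartheta=0$. In general, Taylor expansion gives
$$
\vartheta=\frac\rho{d+1}\nabla\log p(x)+O(\rho^2).
$$
We have $\rho/R\to(\eta_dp(x))^{-1/d}$ in probability, and $\sqrt KR\to c_0^{(d+2)/(2d)}>0$. So we can choose $\Gamma=\Gamma(d,c_0,L)$ such that $\sqrt K\|\vartheta\|\ge2L$ w.h.p. whenever $|\psi'(x_1)|\ge\Gamma$. Thus $\limsup\Pr(a(x)\ne a_0(x))\le L^{-2}$ for all $x$ outside a set of mass at most $1/L$.

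Fix a compact $D\subset C_L$ with $\mu(D)\ge1-1/L$. Count the points of $\Pi_n\cap D$ with $a(x)\ne a_0(x)$ and $\rho_K(x)\le\Lambda R$. By the Mecke formula, the mean of this count is at most $(L^{-1}+L^{-2}+o(1))n$. The counts in grid cubes of side $R$ have second moments $O(K^2)$, and each is independent of all but boundedly many others. So the variance is $O(nK)=o(n^2)$. By Lemma 2 and regularity, w.h.p.
$$
\#\{x\in X_n:a(x)\ne a_0(x)\}\le3n/L .\tag{11}
$$

*The cost of a cut.* Let $\tau^*=2\eta_{d-1}/((d+1)\eta_d^{1+1/d})$, the constant of Maier, von Luxburg and Hein. Let $\tau_{n,1}$ refer to the weighted graph and $\tau^0_{n,1}$ to the unweighted one. We regard the latter as a construction with horizon $k$ and the same $A$, so both use the same cells. We claim
$$
\tau^0_{n,1}\to\tau^*,\qquad\limsup\tau_{n,1}\le\tau^*+cL^{-2}.\tag{12}
$$
Fix $\theta>0$ and put $r^\pm=(1\pm\theta)r/\eta_d^{1/d}$. In the homogeneous process, w.h.p. all kNN radii near a given small cube are at most $r^+$. The expected number of ordered pairs at distance at most $r^+$ that cross a unit area of a hyperplane is
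$$
n^2\int_{B(0,r^+)}|z_1|\,dz=(1+\theta)^{d+1}\tau^*\,nkr .
$$
Since $\hat Y_1\le\hat Y_2\le c$, this gives $\limsup\tau^0_{n,1}\le\tau^*$. The weights add at most $Ak$ to the flat cut for each point within $\Lambda r$ of the hyperplane that has $T(x)>L$. By (10) and the Mecke formula, they add at most $cL^{-2}$ to $\mathbb E\hat Y_2$. This proves both upper bounds.

On a uniform sample from the unit cube, the directed kNN graph w.h.p. contains the $r$-graph with radius $r^-$, and $\operatorname{vol}(U)=k\,\#U$. Comparing Theorem 1(b) for the Cheeger cut with (MP1) gives $\liminf\tau^0_{n,1}\ge(1-\theta)^{d+1}\tau^*$. This proves (12).

*The optimal partitions.* Apply Proposition 8 to the weighted graph with $G=\{x_1<\alpha L+1\}$. To the almost sure statements in its proof we add (11), and Proposition 5 for the unweighted graph on all of $C_L$. The latter applies because $k=o(n^{2/(d+2)})$. As all weights are at least one, it yields
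$$
f\ge\tau^*p_0^{1-1/d}\operatorname{Per}(E;C_L).
$$
From now on $o(1)$ refers to $L\to\infty$, uniformly over all possible limits $(E,\omega,f)$.

Put $\tilde\omega=\omega/p_0$. Its density is at most $2A$, and by (11) it is within total variation $c$ of $a_0\,dx$. Both sides of $G$ have $\tilde\omega$-mass within $c$ of $(1-\alpha)L$. By (iv) and (12),
$$
\operatorname{Per}(E;C_L)\le(1+o(1))\,\beta_{\tilde\omega}(E)/\beta_{\tilde\omega}(G)\le1+o(1).\tag{13}
$$
Let $v=\min\{|E|,|C_L\setminus E|\}>0$. The middle term of (13) is at most $cv/L$. Lemma 9(a) below gives $v/(v+c)\le cv/L$, so $v\to\infty$. The same lemma then gives $\operatorname{Per}(E;C_L)\ge1-o(1)$.

Now (13) forces $\tilde\omega(E)/\tilde\omega(C_L)\to1/2$. By Lemma 9(b), $E$ or its complement differs from a set $\{x_1<t\}$ by bounded volume. Hence $t/L\to\alpha$, and the smaller cluster has mass $\alpha+o(1)$.

For the unweighted graph the same argument applies with $a_0=1$ and $G=\{x_1<L/2\}$. It gives $\mu(E)=1/2+o(1)$. Since $\alpha=\varepsilon/2$, the theorem follows for large $L$. $\square$

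#### 6.3.2 The comparison with the $r$-graph

**Proof of Theorem 3.** We use Example 2, and $o(1)$ again refers to $L\to\infty$. The box $C'=C_L\cap\{x_1>3\}$ lies in $\Omega$.

Apply Proposition 8 to the construction with $G=\{x_1<L/2\}$. Put $\tilde f=f/(\tau_1p_0^{1-1/d})$ and $\tilde\omega=\omega/(\tau_3p_0)$. By (ii), $\tilde\omega$ has density $1$ on $C'$ and at most $c$ elsewhere. By (iii) and (iv),
$$
\max\Big\{\frac\lambda c\operatorname{Per}(E;C_L),\ \operatorname{Per}(E;C')\Big\}\le\tilde f\le\frac{\beta_{\tilde\omega}(E)}{\beta(L/2-3,\,L/2)} .\tag{14}
$$
Let $v=\min\{|E|,|C_L\setminus E|\}>0$. The right side is at most $cv/L$. Lemma 9(a) gives $v+c\ge\lambda L/c=L^{1/4}/c$, so $v\to\infty$.

Both $E$ and its complement have volume at least $v-3$ in $C'$. Lemma 9(a), applied to $C'$, shows that $\tilde f\ge1-o(1)$. Then (14) gives $\beta(v/L,1-v/L)\ge\beta(1/2,1/2)-o(1)$, and hence $\mu(E)=1/2+o(1)$.

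For the other graph let $E'$ be as in (MP2). The set $\{x_1<2\}$ has value at most $2\lambda^2$ in that criterion. The denominator for $E'$ is at most $p_0^2L$, so
$$
\operatorname{Per}(E';C')\le2\lambda^2L=2L^{-1/2}.
$$
By Lemma 9(a), $E'$ or its complement has volume at most $3+o(1)$, and thus mass $o(1)$. The theorem follows for large $L$. $\square$

### 6.4 Sets of small perimeter in a long box

**Lemma 9.** *Let $E\subset C_L$, $P=\operatorname{Per}(E;C_L)$ and $v=\min\{|E|,|C_L\setminus E|\}$. There is a constant $c=c(d)$ with the following properties.*

*(a) $P\ge v/(v+c)$.*

*(b) If $P\le3/2$, then $E$ or its complement differs from some set $C_L\cap\{x_1<t\}$ by volume at most $c$.*

*Proof.* Let $q(t)\in[0,1]$ be the area of the section of $E$ at $x_1=t$. A suitable representative of $q$ has total variation at most $P$. The relative isoperimetric inequality in the sections gives
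$$
\int_0^L\min\{q,1-q\}\,dt\le cP .\tag{15}
$$

(a) We may assume $P<1$. Then either $q\le(1+P)/2$ everywhere or $q\ge(1-P)/2$ everywhere. In both cases $\int q(1-q)\ge(1-P)v/2$. With (15) this gives $(1-P)v\le cP$.

(b) The function $q$ cannot pass twice between $[0,1/10]$ and $[9/10,1]$, since this needs variation at least $8/5$. After possibly replacing $E$ by its complement, there is thus a $t\in[0,L]$ with $q>1/10$ on $(0,t)$ and $q<9/10$ on $(t,L)$. Then $|q-1_{(0,t)}|\le9\min\{q,1-q\}$ almost everywhere, and (15) gives the claim. $\square$
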